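# Detection Thresholds for Covert MIMO Communication without a Shared Secret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication over a static MIMO AWGN channel when the code is public and the warden knows his channel but the transmitter does not. We ask how detectable the transmitter must be in order to send an unbounded number of bits. Detectability is measured by total variation distance $\delta$, the average error probability is $\epsilon$, and stochastic encoders are allowed. For all but countably many gains of the main channel, there is a sharp threshold in $\delta$. Below it, the number of bits is bounded independently of the block length $n$. Above it, at least order $\sqrt n$ bits can be sent. The threshold is $1-\epsilon$ times a halfspace depth of the receiver's Gram matrix among those of the warden. For a single-antenna warden of bounded gain and a main channel of rank $N$, this depth jumps from $(1-1/N)^{N-1}>1/e$ to zero as the receiver's total gain passes the warden's. A gap of at least $1/20$ persists for any number of warden antennas. For unit rank channels, with a uniformly random warden direction and gain ratio $\rho<1$, the depth is exactly $(1-\rho)^{N_a-1}$, where $N_a$ is the number of transmit antennas.

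## I. Introduction

Covert transmission over an AWGN channel normally relies on a secret or on a channel advantage. With a long enough secret, a transmitter (Alice) can send order $\sqrt n$ bits in $n$ channel uses to a receiver (Bob) without being detected by a warden (Willie) [2], [3]. The secret can be dropped when Bob's channel is better than Willie's [4], [5]. With several antennas and an unknown warden channel, it is not clear what "better" should mean.

Abdelaziz and Koksal [1] considered two such models without a shared secret. In the first, Willie has $M$ eigenmodes of gain at most $\gamma$ and Bob has $N$ eigenmodes. They obtain $\mathcal O(N/M)$ bits, however large $n$ is. In the second, Willie has a unit rank channel with a random direction, and Alice's array grows. In both, they require Willie's total mutual information to stay bounded, which is sufficient for covertness but not necessary. This leaves a basic question.

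*With no shared secret, what is the least detectability at which Alice can send an unbounded number of bits?*

The answer is geometric. Up to an arbitrarily small change of gain, a transmission that carries many bits cannot be decoded at any convex combination of the channels from which it is hidden. Conversely, Alice can hide from a convex, downward closed set of channels while serving finitely many receivers outside it. She must therefore separate Bob by a hyperplane from as many wardens as she can, and the others detect her.

Table I lists the consequences. Here $W_b$ is Bob's noise-normalized Gram matrix and
$$\rho=\max\Big\{\frac{\|W_b\|}{\gamma},\ \frac{\operatorname{tr}W_b}{M\gamma}\Big\}. \tag{1}$$

**Table I. Summary of results**

| Result | Willie's channel | Bob's channel | Threshold divided by $1-\epsilon$ |
|---|---|---|---|
| Theorem 3 | Random or worst case | Any, except for countably many gains | The depth $d(1)$ in (3) |
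| Theorem 4 | Rank $\le M$, gain $\le\gamma$ | $\rho>1$ | $0$ |
| Theorem 4 | Rank $\le M$, gain $\le\gamma$ | $\rho<1$ | $>1/20$, and $>1/e$ if $M=1$ |
| Theorem 5 | Rank $\le M$, gain $\le\gamma$ | $N>M$ equal eigenvalues, $\rho<1$ | Formula (4), which is $(1-\rho/N)^{N-1}$ if $M=1$ |
| Theorem 6 | Unit rank, gain $\gamma$, uniform direction | Unit rank, $\rho<1$ | $(1-\rho)^{N_a-1}$ |

Our contributions are the following.

- We prove a converse for all stochastic encoders, with constants independent of the block length and the power, together with a matching construction.
- We deduce the threshold between a bounded number of bits and square-root growth. For the bounded gain class, we also do so for the relative entropy metric of [1].
- We show that in this class the threshold is discontinuous at $\rho=1$, and we compute it in the unit rank massive MIMO model.

**Related Work.** For discrete channels with a known warden, the need for a key is studied in [4]–[6]. A compound discrete channel with a shared key is treated in [7]. For MIMO channels, Bendary, Abdelaziz and Koksal [8] treat a public codebook when Willie's channel is known, and an unknown Willie channel when the codebook is secret.

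The closest work is that of Wang and Bloch [9]. They find the covert capacity under total variation for channels of full column rank, including a compound class. They also give an achievable key length, which can be zero, and note that they have no matching converse for it. The recent second-order results [10], [11] assume full column rank and a long key. To our knowledge, no earlier work gives the least detectability of keyless codes against a random or rank-constrained MIMO warden.

Our tools come from several sources. Concavity of Gaussian mutual information in several signal-to-noise ratios is due to Payaró and Palomar [12] and Lamarca [13]. It can fail for other channels [14]. The use of Borell's reverse hypercontractivity [15] in converses follows Liu, van Handel and Verdú [16]. Our code uses independent wiretap codebooks in parallel slots, as in [17], and resolvability [18], as in [5]. Convex corners of matrices appear in [19], and halfspace depth is due to Tukey [20]. We bound depths using Grünbaum's inequality [21] and a moment argument of He, Luo, Nie and Zhang [22], who also pointed out a link between the two.

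## II. System Model and Problem Statement

Logarithms are natural. The cone of positive semidefinite $N_a\times N_a$ matrices is $\mathbb H_+$, with order $\preceq$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Total variation distance is $\mathcal V$ and relative entropy is $\mathcal D$.

### A. Communication Model

Alice has $N_a$ antennas and Willie has $N_w$. Bob and Willie receive
$$y=H_bx+e_b,\qquad z=H_wx+e_w,$$
with white circular Gaussian noises of variances $\sigma_b^2$ and $\sigma_w^2$. Both matrices are constant over the block. Everyone knows $H_b\neq0$, and only Willie knows $H_w$. Put
$$W_b=H_b^\dagger H_b/\sigma_b^2,\quad W_w=H_w^\dagger H_w/\sigma_w^2,\quad N=\operatorname{rank}W_b,\quad M=\min\{N_a,N_w\}.$$

If Alice sends $X\in\mathbb C^{N_a\times n}$, the observation of a terminal with Gram matrix $W$ is statistically equivalent to
$$Z_W=W^{1/2}X+\Xi,$$
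where $\Xi$ has independent $\mathcal{CN}(0,1)$ entries. If $W'\preceq W$, then $Z_{W'}$ can be simulated from $Z_W$ by applying a contraction and adding independent noise.

### B. Problem Statement

A *code* draws $X$ from a law that depends on a uniform message $m\in\mathcal M$, subject to $\mathbb E\|X\|_F^2\le nP$ for a fixed $P>0$. It carries $K=\log|\mathcal M|$ nats. The code is public. Alice's coin tosses are known to neither Bob nor Willie.

Let $\mathbb P_W$ be the law of $Z_W$, and let $\mathbb P_{W,x}$ be its law given $X=x$. Thus $\mathbb P_0$ is the law of pure noise. Let $s(W)$ be the largest probability of decoding $m$ correctly from $Z_W$, and put
$$v(W)=\mathcal V(\mathbb P_W,\mathbb P_0).$$
The least sum of Willie's two error probabilities is $1-v(W_w)$.

Alice knows only that the law of $W_w$ belongs to a nonempty, convex, weakly compact family $\mathcal P$ of laws on $\mathbb H_+$. This covers both models of [1]. For a *random warden*, $\mathcal P$ is a single law. For the *bounded gain class*, $\mathcal P$ consists of all laws on
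$$\mathcal S_w=\{W\in\mathbb H_+:\ \operatorname{rank}W\le M,\ \|W\|\le\gamma\}.$$

For $\delta,\epsilon\in(0,1)$, let $K_n(\delta,\epsilon)$ be the supremum of $K$ over codes of length $n$ with
$$s(W_b)\ge1-\epsilon,\qquad \sup_{\pi\in\mathcal P}\int v\,d\pi\le\delta. \tag{2}$$
For the bounded gain class, the second condition says that $v\le\delta$ throughout $\mathcal S_w$. We want to know when $K_n(\delta,\epsilon)$ is unbounded in $n$.

## III. Motivating Example

This section is informal. At low power, a random codebook of $K$ nats can be decoded by a terminal that receives more than $K$ units of energy. It resembles Gaussian noise to a terminal that receives less.

Take $N_a=2$, $W_b=\lambda I$ with $\lambda<1$, and $M=\gamma=1$. If Alice splits energy $T$ evenly between her antennas, Bob receives $\lambda T$ and Willie at most $T/2$. So she needs no secret when $\lambda>1/2$, although Willie's gain may exceed Bob's.

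When $\lambda<1/2$, the even split exposes her to every warden of full gain. She does better by using one beam, chosen uniformly at random for the whole block. Such a warden then receives an energy uniform on $[0,T]$, and detects her with probability $1-\lambda$.

Theorem 5 shows that this is optimal. As $\lambda$ grows, the least detectability of a long reliable message falls linearly from $1$ to $1/2$, and then drops to $0$.

## IV. Covert Communication without a Shared Secret

### A. The Channels from Which a Code Can Hide

A *corner* is a set of the form
$$\{W\in\mathbb H_+:\ \operatorname{tr}(WQ)\le1\text{ for all }Q\in\mathcal Q\},\qquad\mathcal Q\subseteq\mathbb H_+.$$
Corners are convex and downward closed. A *random corner* always takes finitely many values.

**Theorem 1 (Converse).** *For $r,\eta\in(0,1)$ and $J\ge1$ there is a number $K_0=K_0(r,\eta,J)$ with the following property. For every code with $K\ge K_0$ and every $\mathcal F\subset\mathbb H_+$ with $|\mathcal F|\le J$, there is a random corner $\mathcal C$ such that:*

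*(a) Each warden $W\in\mathcal F$ has a test with false alarm probability at most $\eta$ and detection probability at least $\Pr(W\notin\mathcal C)-\eta$. In particular, $v(W)\ge\Pr(W\notin\mathcal C)-2\eta$.*

*(b) $s(rW)\le\Pr(W\notin\mathcal C)+3\eta$ for every $W\in\mathbb H_+$.*

*Proof.* See Appendix A. ∎

**Theorem 2 (Achievability).** *Fix a random corner $\mathcal C$, a finite set $\mathcal F\subset\mathbb H_+$, numbers $r,\eta\in(0,1)$, and $\Gamma<\infty$. There is $a>0$ such that, for all large $n$, some code with $K\ge a\sqrt n$ satisfies:*

*(a) $s(W)\ge\Pr(W\notin\mathcal C)-\eta$ for every $W\in\mathcal F$.*

*(b) $v(rW)\le\Pr(W\notin\mathcal C)+\eta$ whenever $\|W\|\le\Gamma$.*

*Proof.* See Appendix B. ∎

The constant $K_0$ does not depend on $n$, $N_a$, $P$ or the matrices in $\mathcal F$. Theorem 1 can therefore exclude message sizes that grow arbitrarily slowly, which a converse at the scale $\sqrt n$ cannot do.

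### B. The Detection Threshold

Let $\mathcal Q_b=\{Q\in\mathbb H_+:\operatorname{tr}(W_bQ)=1\}$. For $t>0$ define
$$d(t)=\sup_{\pi\in\mathcal P}\ \inf_{Q\in\mathcal Q_b}\ \pi\{W:\operatorname{tr}(WQ)\ge t\}. \tag{3}$$
The infimum is a one-sided version of Tukey's halfspace depth of the point $tW_b$ under $\pi$. The function $d$ is nonincreasing, and we write $d(t^+)$ for its right limit.

**Theorem 3.** *(i) If $\delta>(1-\epsilon)\,d(1)$, then $\liminf_n K_n(\delta,\epsilon)/\sqrt n>0$.*

*(ii) If $\delta<(1-\epsilon)\,d(1^+)$, then $K_n(\delta,\epsilon)$ is bounded by a constant independent of $n$ and $P$.*

*Proof.* See Appendix C. ∎

Replacing $W_b$ by $tW_b$ replaces $d(1)$ and $d(1^+)$ by $d(t)$ and $d(t^+)$. Since $d$ is monotone, the two thresholds coincide for all but countably many gains $t$. When they coincide, no intermediate order of growth is possible, except perhaps at the threshold itself.

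**Corollary 1.** *For the bounded gain class, replace the covertness condition in (2) by $\mathcal D(\mathbb P_0\|\mathbb P_W)\le\Delta$ for all $W\in\mathcal S_w$. Then Theorem 3 holds with $\delta=1-e^{-\Delta}$.*

*Proof.* See Appendix C. ∎

## V. Warden with Bounded Spectral Norm

When $M<N_a$, the class $\mathcal S_w$ has no strongest member, and each member has a null space. The obstruction to covertness comes from the convex hull of the class.

**Theorem 4.** *For the bounded gain class, with $\rho$ as in (1):*

*(i) If $\rho>1$, then $d(1)=0$.*

*(ii) If $\rho<1$, then $d(1^+)>1/20$.*

*(iii) If $\rho<1$ and $M=1$, then $d(1^+)\ge(1-1/N)^{N-1}>1/e$, where $0^0=1$. If $W_b$ is rescaled so that $\rho\uparrow1$, both $d(1)$ and $d(1^+)$ tend to $(1-1/N)^{N-1}$.*

*Proof.* See Appendix D. ∎

Thus order $\sqrt n$ bits can be sent for every $\delta$ and $\epsilon$ as soon as $\operatorname{tr}W_b>M\gamma$, even if each of Bob's eigenmodes is much weaker than Willie's. When $\rho<1$, the number of bits is bounded for every $\delta\le(1-\epsilon)/20$. For $M=1$, the size of the jump depends only on the rank of Bob's channel.

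**Theorem 5.** *For the bounded gain class, suppose that $W_b$ has $N>M$ nonzero eigenvalues, all equal to $\lambda_b$, and that $\rho=N\lambda_b/(M\gamma)<1$. Let $\Pi$ be a uniformly random orthogonal projection of rank $M$ in $\mathbb C^N$. Then*
$$d(1)=d(1^+)=\min_{q}\ \Pr\Big(\sum_{i=1}^Nq_i\Pi_{ii}\ge\frac{\lambda_b}{\gamma}\Big)\ \ge\ e^{-\rho}, \tag{4}$$
*where $q$ ranges over probability vectors. For $M=1$ the minimum equals $(1-\lambda_b/\gamma)^{N-1}$.*

*Proof.* See Appendix D. ∎

This gives the ratio $N/M$ of [1] an operational meaning. For equal eigenvalues, $N>M$ and $\delta\le(1-\epsilon)/e$, the number of bits is bounded if $N/M<\gamma/\lambda_b$. It grows at least like $\sqrt n$ if $N/M>\gamma/\lambda_b$.

## VI. Massive MIMO without a Shared Secret

**Theorem 6.** *Let $N_a\ge2$ and $W_w=\gamma uu^\dagger$, with $u$ uniform on the unit sphere of $\mathbb C^{N_a}$. If $\rho=\operatorname{tr}W_b/\gamma<1$, then*
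$$(1-\rho)^{N_a-1}\le d(1^+)\le d(1)\le\binom{N_a-1}{N-1}(1-\rho)^{N_a-N}.$$
*In particular, for $N=1$ the threshold is exactly $(1-\epsilon)(1-\rho)^{N_a-1}$.*

*Proof.* The squared moduli of the coordinates of $u$ are uniform on the simplex. Hence, for $k<N_a$, the sum of $k$ of them has the law of the $k$th smallest of $N_a-1$ independent uniform variables on $[0,1]$.

Every $Q\in\mathcal Q_b$ has a unit eigenvector $g$ with eigenvalue at least $1/\operatorname{tr}W_b$. So $\operatorname{tr}(W_wQ)\ge|g^\dagger u|^2/\rho$, and $d(t)\ge(1-t\rho)^{N_a-1}$ for $t<1/\rho$.

The upper bound is trivial if $N=N_a$. Otherwise take $Q=\Pi_b/\operatorname{tr}W_b$, where $\Pi_b$ projects onto the range of $W_b$. Then $d(1)\le\Pr(u^\dagger\Pi_bu\ge\rho)$. This event requires $N_a-N$ of the uniform variables to be at least $\rho$, and a union bound finishes the proof. ∎

For fixed $N$ and $\rho$, the least detectability therefore decays exponentially in $N_a$, with exponent $-\log(1-\rho)$.

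**Example 1.** Let $N=1$, let Willie's gain be 10 dB above Bob's, and take $\delta=\epsilon=10^{-2}$. With at most 44 transmit antennas, the number of covert bits is bounded whatever the block length and the power. With 45 antennas, it grows at least like $\sqrt n$.

## VII. Discussion

**Unknown main channel.** Halfspaces suffice when Bob's channel is known, but general corners matter otherwise. Let $W_w=\frac23I$, and let Bob's matrix be either $\operatorname{diag}(1,0)$ or $\operatorname{diag}(0,1)$. No input covariance gives both candidates more energy than Willie. Yet Theorem 2, with $r=0.8$ and $\mathcal C=\{W_{11}\le0.9,\ W_{22}\le0.9\}$, gives one covert code that serves both.

**Short keys.** Suppose Alice and Bob share a uniform key of $k$ nats. In Appendix A, let $m$ denote the message and the key together. The only change is that $K$ becomes $K+k$ in (7) and (8). So, in the regime of Theorem 3(ii), at most $\mathcal O(1+k)$ nats can be sent.

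**Covertness and secrecy.** If $N>M$, a positive secrecy rate is achievable at high power whatever Willie's gain [24]. By Theorem 4(ii), a positive compound secrecy capacity does not imply that long messages can be sent covertly without a key.

**What remains open.** We do not determine the constant in front of $\sqrt n$. We do not treat $\delta$ in the closed interval between the two thresholds of Theorem 3, and Theorem 4 leaves out $\rho=1$. We also do not know whether $1/20$ can be replaced by $1/e$ for every $M$ and $W_b$.

## VIII. Summary and Conclusions

Over the MIMO AWGN channel, the wardens from which a long public message can be hidden are described by random convex corners. Apart from countably many gains, this gives a sharp detection threshold between boundedly many bits and square-root growth. Against the bounded gain class, the threshold jumps to zero at $\rho=1$. Against a stronger unit rank warden in a uniformly random direction, it decays exponentially with the number of transmit antennas, for a main channel of fixed rank and gain.

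## References

[1] A. Abdelaziz and C. E. Koksal, "Fundamental limits of covert communication over MIMO AWGN channel," arXiv:1705.02303.

[2] B. A. Bash, D. Goeckel and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[3] L. Wang, G. W. Wornell and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, 2016.

[4] P. H. Che, M. Bakshi and S. Jaggi, "Reliable deniable communication: Hiding messages in noise," *Proc. ISIT*, 2013.

[5] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, 2016.

[6] A. Bounhar, M. Sarkiss and M. Wigger, "Whispering secrets in a crowd: Leveraging non-covert users for covert communications," arXiv:2408.12962.

[7] S. Salehkalaibar, M. H. Yassaee and V. Y. F. Tan, "Covert communication over a compound channel," arXiv:1906.06675.

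[8] A. Bendary, A. Abdelaziz and C. E. Koksal, "Achieving positive covert capacity over MIMO AWGN channels," arXiv:1910.13652.

[9] S.-Y. Wang and M. R. Bloch, "Covert MIMO communications under variational distance constraint," arXiv:2102.11336.

[10] C. Liu, J. Wang, Q. Zhang, J. Xu and L. Zhou, "Second-order asymptotics for covert communication over quasi-static multiple-antenna fading channels," arXiv:2603.29645.

[11] "Second-order asymptotics for covert communication over MIMO AWGN channels," arXiv:2612.43298.

[12] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[13] M. Lamarca, "Linear precoding for mutual information maximization in MIMO systems," *Proc. ISWCS*, 2009.

[14] A. Kireeva and J.-C. Mourrat, "Breakdown of a concavity property of mutual information for non-Gaussian channels," arXiv:2304.05129.

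[15] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.

[16] J. Liu, R. van Handel and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, 2019.

[17] A. Khisti, A. Tchamkerten and G. W. Wornell, "Secure broadcasting over fading channels," *IEEE Trans. Inf. Theory*, 2008.

[18] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[19] G. Boreland, I. G. Todorov and A. Winter, "Sandwich theorems and capacity bounds for non-commutative graphs," *J. Combin. Theory Ser. A*, 2021.

[20] J. W. Tukey, "Mathematics and the picturing of data," *Proc. ICM Vancouver*, 1975.

[21] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, 1960.

[22] S. He, Z.-Q. Luo, J. Nie and S. Zhang, "Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization," arXiv:math/0701070.

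[23] C. Bouette, L. Luzzi and M. Bloch, "Covert capacity of AWGN channels under average error probability," arXiv:2506.14483.

[24] X. He and A. Yener, "MIMO wiretap channels with unknown and varying eavesdropper channel states," *IEEE Trans. Inf. Theory*, 2014.

[25] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, 1953.

[26] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, 1971.

[27] Yu. Baryshnikov, "GUEs and queues," *Probab. Theory Related Fields*, 2001.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *If $X$ is bounded, then $F(W)=\mathcal D(\mathbb P_W\|\mathbb P_0)$ is convex and nondecreasing on $\mathbb H_+$, and $F(0)=0$.*

*Proof.* We use the following result ([12, Theorem 5] and [13, Theorem 3]; see also the proof of [14, Proposition 2.1]). Let $\xi_1,\xi_2$ be jointly distributed bounded random vectors, and let $\Xi_1,\Xi_2$ be independent white Gaussian noises. Then
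$$I\big(\xi_1,\xi_2;\ \sqrt{t_1}\,\xi_1+\Xi_1,\ \sqrt{t_2}\,\xi_2+\Xi_2\big)$$
is jointly concave in $t_1,t_2\ge0$.

Take $\xi_i=W_i^{1/2}X$. The pair of observations has Gram matrix $t_1W_1+t_2W_2$, so $I(X;Z_W)$ is concave in $W$. Convexity follows from $F(W)=\mathbb E\operatorname{tr}(X^\dagger WX)-I(X;Z_W)$. Monotonicity is data processing. ∎

Put $\kappa=r^{1/3}$, $c=1/(1-\sqrt\kappa)$ and $\theta=(1-\kappa)/2$. For a measurable set $A$ of outputs, let
$$h_A(z)=\Pr\big(\sqrt\kappa\,z+\sqrt{1-\kappa}\,\Xi'\in A\big),$$
where $\Xi'$ is an independent copy of $\Xi$.

**Lemma 2.** *For all $W$, $x$ and $a>0$,*
$$\mathbb P_0(h_A\ge a)\le\mathbb P_0(A)/a,\qquad \mathbb P_{\kappa W,x}(A)\ \mathbb P_{W,x}(h_A<a)\le a^{1/c}.$$

*Proof.* The first bound is Markov's inequality, since $\int h_A\,d\mathbb P_0=\mathbb P_0(A)$.

For the second, we use Borell's inequality [15] for indicator functions. If $U,U'$ are standard Gaussian vectors with coordinatewise correlation $\tau\in[0,1)$, then for all measurable $B,B'$,
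$$\Pr(U\in B,\ U'\in B')\ge\big(\Pr(U\in B)\Pr(U'\in B')\big)^{1/(1-\tau)}.$$
Let $Z\sim\mathbb P_{W,x}$ and $Z'=\sqrt\kappa Z+\sqrt{1-\kappa}\,\Xi'$. Then $Z'\sim\mathbb P_{\kappa W,x}$, and the two noises have correlation $\sqrt\kappa$. Apply the inequality to the event $\{h_A(Z)<a,\ Z'\in A\}$, whose probability is at most $a$. ∎

**Step 1: Willie's tests.** For $W\in\mathcal F$, let $\Lambda_W=d\mathbb P_{\kappa W}/d\mathbb P_0$ and $A_k=\{\log\Lambda_W>k\}$, so that $\mathbb P_0(A_k)\le e^{-k}$. Willie raises an alarm on
$$\mathcal T_W=\bigcup_{k\ge1}\{h_{A_k}\ge2e^{-k/2}/\eta\}.$$
By Lemma 2, $\mathbb P_0(\mathcal T_W)\le\frac\eta2\sum_{k\ge1}e^{-k/2}<\eta$.

Call $x$ *hidden from* $W$ if $\mathbb P_{W,x}(\mathcal T_W)<1-\eta$. For such $x$, Lemma 2 gives $\mathbb P_{\kappa W,x}(A_k)\le2\eta^{-2}e^{-k/(2c)}$ for every $k\ge1$. Summing over $k$,
$$\int(\log\Lambda_W)^+\,d\mathbb P_{\kappa W,x}\le C_1:=1+4c/\eta^2. \tag{5}$$

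Let $\mathcal A(x)$ be the set of $W\in\mathcal F$ from which $x$ is hidden. For $\mathcal A\subseteq\mathcal F$, put
$$\langle\mathcal A\rangle=\mathbb H_+\cap\big(\operatorname{conv}(\mathcal A\cup\{0\})-\mathbb H_+\big).$$
This is a corner. Indeed, the set in parentheses is closed, convex and contains $-\mathbb H_+$. Any point outside it is strictly separated from it by a functional $\operatorname{tr}(\,\cdot\,Q)$, necessarily with $Q\succeq0$, and $Q$ can be scaled to make the separating level $1$.

Define $\mathcal C=\langle\mathcal A(X)\rangle$. If $W\in\mathcal F\setminus\mathcal C$, then $X$ is not hidden from $W$. Hence $\mathbb P_W(\mathcal T_W)\ge(1-\eta)\Pr(W\notin\mathcal C)$, which proves (a).

**Step 2: Bob's decoder.** Now fix any $W\in\mathbb H_+$. Let $D_m$ be the disjoint regions of an optimal decoder at $rW=\kappa^3W$. Call $(m,x)$ *good* if
$$\mathbb P_{\kappa^3W,x}(D_m)\ge\eta\quad\text{and}\quad\mathbb P_0(D_m)\le e^{-K}/\eta.$$
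At most a fraction $\eta$ of the messages violate the second condition. Therefore $s(rW)\le\Pr(\text{good})+2\eta$.

Let $B_m=\{h_{D_m}\ge(\eta\theta)^c\}$ and $C_2=-\log\eta-c\log(\eta\theta)$. For a good pair, Lemma 2 gives
$$\mathbb P_{\kappa^2W,x}(B_m)\ge1-\theta,\qquad\mathbb P_0(B_m)\le e^{C_2-K}. \tag{6}$$

**Step 3: Convexity.** Fix $\mathcal A\subseteq\mathcal F$ with $W\in\langle\mathcal A\rangle$, and fix $R<\infty$. Suppose that the event
$$\{(m,X)\text{ is good},\ \mathcal A(X)=\mathcal A,\ \|X\|_F\le R\}$$
has probability $q>0$. A tilde denotes conditioning on this event, which does not involve the channel noise. Define
$$G(V)=\tilde{\mathbb E}\,\mathcal D(\tilde{\mathbb P}_{V|m}\|\mathbb P_0)=\tilde I(m;Z_V)+\mathcal D(\tilde{\mathbb P}_V\|\mathbb P_0).$$
By Lemma 1, applied for each message, $G$ is convex and nondecreasing, and $G(0)=0$.

For $V\in\mathcal A$ we have $d\tilde{\mathbb P}_{\kappa V}/d\mathbb P_0\le\Lambda_V/q$. With (5) and $\tilde I\le K$, this gives
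$$G(\kappa V)\le K+\log(1/q)+C_1. \tag{7}$$
The matrix $W$ is dominated by a convex combination of $\mathcal A\cup\{0\}$, so
$$G(\kappa^2W)\le\kappa\,G(\kappa W)\le\kappa\big(K+\log(1/q)+C_1\big). \tag{8}$$
On the other hand, for $K\ge C_2$, data processing and (6) give
$$G(\kappa^2W)\ge(1-\theta)(K-C_2)-\log2.$$
Since $1-\theta-\kappa=\theta$, we obtain $q\le2e^{C_1+C_2-\theta K}$.

Let $R\to\infty$ and sum over $\mathcal A$. Then
$$\Pr(\text{good},\ W\in\mathcal C)\le2^{J+1}e^{C_1+C_2-\theta K}.$$
This is at most $\eta$ when
$$K\ge K_0:=\theta^{-1}\big(C_1+C_2+(J+1)\log2-\log\eta\big).$$
Together with Step 2, this proves (b). ∎

## Appendix B. Proof of Theorem 2

**Construction.** Let $\mathcal C_1,\mathcal C_2,\dots$ be the values of $\mathcal C$. Number the pairs $(i,W)$ with $W\in\mathcal F\setminus\mathcal C_i$ as $j=1,\dots,\nu$. If there are none, take $X=0$. For the $j$th pair, choose $Q_j\succeq0$ with
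$$\operatorname{tr}(WQ_j)>1,\qquad\operatorname{tr}(VQ_j)\le1\ \text{ for all }V\in\mathcal C_i.$$

Give each pair a slot of length $\ell=\lfloor n/\nu\rfloor$. Fix $r'\in(r,1)$. With a small constant $b>0$ to be chosen, set
$$T=b\sqrt\ell,\qquad|\mathcal M|=\lceil e^{(1-r')T}\rceil,\qquad L=\lceil e^{r'T}\rceil.$$
For slot $j$, draw independent words $X_j(m,u)$, for $m\in\mathcal M$ and $1\le u\le L$, with independent $\mathcal{CN}(0,TQ_j/\ell)$ columns.

Alice privately draws $i$ according to the law of $\mathcal C$. In each slot $j$ labelled by $i$, she sends $X_j(m,u_j)$ with a fresh uniform index $u_j$. She is silent elsewhere.

Consider one slot $j$ and a Gram matrix $V$, and put $\Lambda(x,z)=(d\mathbb P_{V,x}/d\mathbb P_0)(z)$. For a random word $X$ and its output $Z$,
$$\log\Lambda(X,Z)=\|V^{1/2}X\|_F^2+2\operatorname{Re}\operatorname{tr}(\Xi^\dagger V^{1/2}X).$$
This has mean $T\operatorname{tr}(VQ_j)$ and variance $\mathcal O(T)$. Hence
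$$T^{-1}\log\Lambda(X,Z)\to\operatorname{tr}(VQ_j)\quad\text{in probability}. \tag{9}$$
The output law $\bar{\mathbb P}$, averaged over the word, is Gaussian. Direct integration gives, for large $\ell$,
$$\int\Big(\frac{d\bar{\mathbb P}}{d\mathbb P_0}\Big)^2d\mathbb P_0=\det\Big(I-\frac{b^2(VQ_j)^2}{\ell}\Big)^{-\ell}\longrightarrow e^{b^2\operatorname{tr}[(VQ_j)^2]}. \tag{10}$$

**Reliability.** Fix $W\in\mathcal F$. Choose $t>1$ smaller than $\operatorname{tr}(WQ_j)$ for every slot $j$ labelled by $W$. The receiver lists the words of these slots for which $\Lambda>e^{tT}$. If exactly one word is listed, it outputs that word's message.

If $W\notin\mathcal C_i$, slot $(i,W)$ is active. By (9), its transmitted word is listed with probability tending to $1$. Any other word is independent of the output of its slot, which has law $\mathbb P_0$ or $\bar{\mathbb P}$. By (10), its value of $\Lambda$ has bounded mean. There are $\mathcal O(e^T)$ words, so a wrong one is listed with probability $\mathcal O(e^{(1-t)T})\to0$.

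**Covertness.** Choose $\zeta>0$ with $\zeta\max_j\operatorname{tr}Q_j<r'-r$. By compactness, there is a finite set $\mathcal N$ such that each $W\in\mathbb H_+$ with $\|W\|\le\Gamma$ has some $V\in\mathcal N$ with
$$rW\preceq V\preceq rW+\zeta I.$$
If $W\in\mathcal C_i$, then $\operatorname{tr}(VQ_j)<r'$ for every slot $j$ labelled by $i$.

Take any $V\in\mathcal N$ and $j$ with $\operatorname{tr}(VQ_j)<r'$, and choose $\tau$ strictly between these two numbers. Given the codebook and $m$, the output of slot $j$, when active, has a law $\hat{\mathbb P}_m$ with density $L^{-1}\sum_u\Lambda(X_j(m,u),\cdot)$ relative to $\mathbb P_0$.

Split each summand according to whether it exceeds $e^{\tau T}$. Bound the large parts by their means and the small parts by their variance. Averaging over the codebook gives
$$\mathbb E\,\mathcal V(\hat{\mathbb P}_m,\bar{\mathbb P})\le\Pr\big(\log\Lambda(X,Z)>\tau T\big)+\tfrac12\sqrt{e^{\tau T}/L}\to0.$$
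By (10) and Cauchy–Schwarz, we can choose $b$ so that $\mathcal V(\bar{\mathbb P},\mathbb P_0)\le\eta/(2\nu)$ for all $V\in\mathcal N$, all $j$ and all large $n$.

**Choice of a codebook.** Finitely many nonnegative quantities have vanishing mean over the codebook: the decoding error probabilities above, the averages over $m$ of $\mathcal V(\hat{\mathbb P}_m,\bar{\mathbb P})$, and the average power. So there are codebooks along which they all vanish.

Given the codebook, $i$ and $m$, the slots are independent. Sum the distances over the slots, average over $m$, and use $rW\preceq V$. For large $n$ we get
$$\mathcal V(\mathbb P_{rW|i},\mathbb P_0)\le\eta\quad\text{whenever }W\in\mathcal C_i,\ \|W\|\le\Gamma. \tag{11}$$
Averaging over $i$ proves (a) and (b). ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

For a finitely supported law $\mu$ on $\mathcal Q_b$, let
$$\phi_t(\pi,\mu)=(\pi\times\mu)\{(W,Q):\operatorname{tr}(WQ)\ge t\}.$$
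This is affine in each argument and upper semicontinuous in $\pi$ on the compact convex set $\mathcal P$. Under these conditions, Fan's minimax theorem [25] gives
$$d(t)=\inf_\mu\max_\pi\phi_t(\pi,\mu).$$
As $t\uparrow t_0$, the functions $\phi_t(\cdot,\mu)$ decrease to $\phi_{t_0}(\cdot,\mu)$. By semicontinuity and compactness, their maxima converge too. Hence *$d$ is left-continuous*.

**Achievability.** Let $\delta>(1-\epsilon)d(1)$. By the above, there are $\epsilon'\in(0,\epsilon)$, $r\in(0,1)$ and $\mu$ with
$$p:=(1-\epsilon')\max_\pi\phi_{r^2}(\pi,\mu)<\delta.$$
With probability $\epsilon'$, let $\mathcal C=\mathbb H_+$, so that Alice is silent (compare [23]). Otherwise draw $Q\sim\mu$ and let $\mathcal C=\{W:\operatorname{tr}(WQ)\le r\}$.

The family $\mathcal P$ is tight, so we can choose $\Gamma$ with $\pi\{\|W\|>r\Gamma\}\le\eta$ for all $\pi\in\mathcal P$. Theorem 2 with $\mathcal F=\{W_b\}$ gives
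$$s(W_b)\ge1-\epsilon'-\eta,\qquad\int v\,d\pi\le p+2\eta\quad(\pi\in\mathcal P).$$
For small $\eta$, these imply (2).

**Converse.** Let $\delta<(1-\epsilon)d(1^+)$. Choose $t>1$ and $\pi\in\mathcal P$ so that the infimum $d_\pi$ in (3) satisfies $\delta<(1-\epsilon)d_\pi$. Choose $\eta>0$ with $6\eta<(1-\epsilon)d_\pi-\delta$.

Draw $W_1,\dots,W_J$ independently from $\pi$, and put
$$\hat d=\inf_{Q\in\mathcal Q_b}\frac1J\,\#\{j:\operatorname{tr}(W_jQ)\ge t\}.$$
Empirical measures converge uniformly over the halfspaces of a finite-dimensional space [26]. So we can fix $J$, independently of any code, with $\mathbb E\hat d\ge d_\pi-\eta$.

Suppose a code satisfies (2) with $K\ge K_0(1/t,\eta,J)$. Apply Theorem 1 with $r=1/t$ to each realization of the sample. Part (b) gives $\Pr(tW_b\notin\mathcal C)\ge1-\epsilon-3\eta$.

Whenever $tW_b\notin\mathcal C$, some $Q\in\mathcal Q_b$ has $\operatorname{tr}(WQ)<t$ throughout $\mathcal C$. At least $J\hat d$ sample points then lie outside $\mathcal C$. Therefore
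$$\frac1J\sum_j\Pr(W_j\notin\mathcal C)\ge(1-\epsilon)\hat d-3\eta. \tag{12}$$
Use part (a) and average over the sample. We get $\delta\ge\int v\,d\pi\ge(1-\epsilon)d_\pi-6\eta$, a contradiction. ∎

**Proof of Corollary 1.** For achievability, use the code above with $\Gamma=\gamma/r$. By (11), for every $W\in\mathcal S_w$,
$$\mathbb P_W\ge\epsilon'\mathbb P_0+(1-p-\epsilon')\mathbb P'$$
for some law $\mathbb P'$ with $\mathcal V(\mathbb P',\mathbb P_0)\le\eta$. The logarithm is $1/\epsilon'$-Lipschitz on $[\epsilon',\infty)$, so
$$\mathcal D(\mathbb P_0\|\mathbb P_W)\le-\log(1-p)+2\eta/\epsilon'.$$
This is below $\Delta$ for small $\eta$, since $p<1-e^{-\Delta}$.

For the converse, put $p'=(1-\epsilon)d_\pi>1-e^{-\Delta}$, and fix a sample in $\mathcal S_w$ with $\hat d\ge d_\pi-\eta$. If $K\ge K_0$, then by (12) and Theorem 1(a), some $W_j$ has a test with false alarm probability at most $\eta$ and detection probability at least $p'-5\eta$. For small $\eta$, data processing gives
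$$\mathcal D(\mathbb P_0\|\mathbb P_{W_j})\ge-(1-\eta)\log(1-p'+5\eta)-H_2(\eta)>\Delta,$$
where $H_2$ is the binary entropy. ∎

## Appendix D. Proofs of Theorems 4 and 5

**Lemma 3.** *Let $f$ be an affine function of a uniform point in a convex body $\mathcal K\subset\mathbb R^k$. Then $\Pr(f\ge\mathbb Ef)\ge(k/(k+1))^k$. If also $f\ge0$ and $0\le\rho\le1$, then*
$$\Pr(f\ge\rho\,\mathbb Ef)\ge\Big(1-\frac\rho{k+1}\Big)^k\ge e^{-\rho}.$$

*Proof.* The first claim is Grünbaum's inequality [21]. For the second, the subset $\{f\ge\rho\,\mathbb Ef\}$ of $\mathcal K$ contains $(1-\rho)\mathcal K+\rho\{f\ge\mathbb Ef\}$. Apply the Brunn–Minkowski inequality, and then $\log(1-x)\ge-x/(1-x)$. ∎

By scaling, assume $\gamma=1$. Any one law on $\mathcal S_w$ gives a lower bound on $d$. By Fubini's theorem, any random $Q\in\mathcal Q_b$ gives the upper bound
$$d(t)\le\sup_{W\in\mathcal S_w}\Pr\big(\operatorname{tr}(WQ)\ge t\big). \tag{13}$$

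**Proof of Theorem 4(i).** Let $g$ be a top unit eigenvector of $W_b$. One of the matrices $Q=gg^\dagger/\|W_b\|$ and $Q=I/\operatorname{tr}W_b$ satisfies $\operatorname{tr}(WQ)\le1/\rho<1$ on all of $\mathcal S_w$. ∎

For (ii) and (iii), let $d_0$ be the function (3) for $W_0=W_b/\rho$. Then $d(t)=d_0(\rho t)$, so for $\rho<1$,
$$d_0(1)\le d(1^+)\le d(1)=d_0(\rho).$$
Since $d_0$ is left-continuous, it suffices to prove that $d_0(1)>1/20$, and that $d_0(1)=(1-1/N)^{N-1}$ when $M=1$.

**Proof of Theorem 4(ii).** Work in an eigenbasis of $W_0$. Its eigenvalues lie in $[0,1]$ and sum to at most $M$. Raise them to numbers $a_i\in[0,1]$ with sum $M$. By the Schur–Horn theorem, some projection $\Pi$ of rank $M$ has diagonal $(a_i)$.

Let $W=\Omega\Pi\Omega^\dagger$, where $\Omega$ is diagonal with independent uniform phases $\omega_i$. If $Q\succeq0$ and $\operatorname{tr}(W_0Q)=1$, then
$$\operatorname{tr}(WQ)\ge1+f,\qquad f=\sum_{i\ne j}c_{ij}\omega_i\bar\omega_j,\quad c_{ij}=\Pi_{ij}Q_{ji}.$$
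The variable $f$ is real, with mean $0$ and variance $\sigma^2=\sum_{i\ne j}|c_{ij}|^2$.

Every mixed moment of the $\omega_i$ is $0$ or $1$, and is at most the same moment of independent $\mathcal{CN}(0,1)$ variables $\xi_i$. Expanding the fourth power therefore gives
$$\mathbb Ef^4\le\mathbb E\Big(\sum_{i\ne j}|c_{ij}|\,\xi_i\bar\xi_j\Big)^4=3\Big(\sum_i\beta_i^2\Big)^2+6\sum_i\beta_i^4\le9\sigma^4.$$
Here the $\beta_i$ are the eigenvalues of the symmetric matrix with zero diagonal and off-diagonal entries $|c_{ij}|$.

By [22, Lemma 2.2], a variable with mean $0$, variance $1$ and fourth moment at most $\tau$ is nonnegative with probability at least $(2\sqrt3-3)/\tau$. The case $\sigma=0$ is trivial. Hence $d_0(1)\ge(2\sqrt3-3)/9>1/20$. ∎

**Proof of Theorem 4(iii).** Now $\operatorname{tr}W_0=1$. Let $g$ be a uniform unit vector in the range of $W_0$, and let $\Pi_b$ project onto that range.

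For the lower bound, take $W=ww^\dagger$, where $w$ is $W_0^{1/2}g$ normalized to unit length. If $\operatorname{tr}(W_0Q)=1$, then $w^\dagger Qw\ge1$ exactly when $g^\dagger Bg\ge0$, where
$$B=W_0^{1/2}(Q-I)W_0^{1/2},\qquad\operatorname{tr}B=0.$$
In an eigenbasis of $B$, the form $g^\dagger Bg$ is a mean zero linear function of a uniform point in the simplex of dimension $N-1$. Lemma 3 gives $d_0(1)\ge(1-1/N)^{N-1}$. For $N=1$ we have $B=0$, and the same bound holds.

For the upper bound, take
$$Q=\Pi_b+\zeta\,W_0^{-1/2}\big(gg^\dagger-\Pi_b/N\big)W_0^{-1/2}.$$
Here the inverse is the pseudoinverse, and $\zeta>0$ is small enough that $Q\succeq0$ for every $g$. Then $\operatorname{tr}(W_0Q)=1$. For $ww^\dagger\in\mathcal S_w$, put $h=W_0^{-1/2}w$. We have
$$w^\dagger Qw=w^\dagger\Pi_bw+\zeta\big(|g^\dagger h|^2-h^\dagger h/N\big).$$
This vanishes if $h=0$. Otherwise it can reach $1$ only if $|g^\dagger h|^2\ge h^\dagger h/N$, which has probability $(1-1/N)^{N-1}$. Now use (13). ∎

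**Proof of Theorem 5.** Let $\psi(x)=\inf_q\Pr(\sum_iq_i\Pi_{ii}\ge x)$, and identify the range of $W_b$ with $\mathbb C^N$.

The compression of any $Q\in\mathcal Q_b$ to this range has eigenvalues $q_i/\lambda_b$, for some probability vector $q$. Taking $W=\Pi$ gives $d(t)\ge\psi(t\lambda_b)$.

Conversely, take $Q=U\operatorname{diag}(q)U^\dagger/\lambda_b$, with $U$ Haar unitary on the range. The compression of any $W\in\mathcal S_w$ is dominated by a projection of rank $M$. By (13), $d(t)\le\psi(t\lambda_b)$. Thus $d(t)=\psi(t\lambda_b)$.

For $x<M/N$, the quantity $\sum_iq_i\Pi_{ii}-x$ is a real-analytic function on the unitary group with positive mean. It therefore vanishes with probability zero. So the probability defining $\psi$ is jointly continuous in $(q,x)$ for $x<M/N$. The infimum is then attained, and $\psi$ is continuous there. Since $\lambda_b=\rho M/N<M/N$, we get $d(1)=d(1^+)=\psi(\lambda_b)$.

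If $M=1$, the vector $(\Pi_{ii})$ is uniform on the simplex. Lemma 3 with $k=N-1$ gives $\psi(\rho/N)\ge(1-\rho/N)^{N-1}$, and $q=(1,0,\dots,0)$ attains this value.

For general $M$, we use the following fact [27]. If $a_1,\dots,a_N$ are distinct reals and $U$ is Haar unitary, the eigenvalues of the leading principal submatrices of $A=U\operatorname{diag}(a)U^\dagger$ are jointly uniform on a convex polytope, the Gelfand–Tsetlin polytope.

Each $A_{ii}$ is a difference of traces of consecutive submatrices. So, when all $a_i>0$, the variable $f_a=\sum_iq_iA_{ii}$ is a nonnegative affine function on the polytope, with mean $\sum_ia_i/N$. Lemma 3 gives
$$\Pr(f_a-\rho\,\mathbb Ef_a\ge0)\ge e^{-\rho}.$$
Let $a$ tend to the vector with $M$ ones and $N-M$ zeros. Since $[0,\infty)$ is closed, the bound passes to the limit. Hence $\psi(\rho M/N)\ge e^{-\rho}$. ∎
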